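\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[a4paper, left=1.1in,right=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Information Bounds on the Convergence Rate of Centered Metropolis-Hastings Independence Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Metropolis-Hastings independence sampler that proposes from a Gaussian prior shifted to the posterior mode has a known exact convergence rate $1 - \e$, but $\e$ involves the marginal likelihood.
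We show that its size is governed by the mutual information $\I$ between the parameter and the data.
In every linear model with a Gaussian prior and log-concave errors,
\[
\tfrac{3}{4}\, \I \le \E \log(1/\e) \le \log \E (1/\e) \le c^* \I,
\]
where the data are drawn from the model and $c^* = 1.5422\ldots$ solves $c^c = e (c - 1)^{c - 1}$.
Both constants are optimal.
No smoothness is required, and the design, dimension, and sample size are arbitrary.

For the centered sampler in Bayesian quantile regression, we obtain explicit bounds on the rate and a necessary and sufficient condition for it to stay away from one in high dimensions.
For any log-concave likelihood, we show $\E \log(1/\e) \le 2 \I$.
\end{abstract}

\section{Introduction}

The Metropolis-Hastings independence (MHI) sampler is one of the few Monte Carlo Markov chains on a general state space whose convergence rate is known exactly.
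If $\e$ is the infimum of the ratio of the proposal density to the target density, the rate is $1 - \e$, both in total variation \citep{Mengersen1996, Tierney1994, Wang2022} and in Wasserstein distances \citep{Brown2024}.
For a posterior with a Gaussian prior and a log-concave likelihood, Brown and Jones \citep{Brown2024} showed that shifting the prior to the posterior mode gives a proposal with $\e > 0$.
They applied this centered sampler to generalized linear models and to quantile regression.

Since $\e$ depends on the normalizing constant of the posterior, the exact rate does not reveal in which statistical problems the sampler is fast.
Lower bounds on $\e$ are available when the Hessian of the log-likelihood is bounded \citep[Theorem 4]{Brown2024}, \citep[Section 6.3]{Andrieu2024}.
This excludes Poisson regression, where the Hessian is unbounded, and quantile regression, where the loss has a kink.
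No bound on the rate is given for either model in \citep{Brown2024}.
In the other direction, acceptance probabilities have been used to show that Metropolis-Hastings algorithms can slow down when the posterior concentrates \citep{BrownLower}.

Centering removes the cost of the posterior lying far from the prior.
What remains is the cost of its being narrower, which is one way of saying that the data are informative.
We therefore ask whether the exact rate is determined by the amount of information in the experiment, in the sense of Lindley \citep{Lindley1956}.
There is reason for doubt, since $1/\e$ is the supremum of an importance weight while information is the average of a logarithm.
Relative entropy is known to give the number of draws needed to estimate bounded functions, by importance sampling \citep{Chatterjee2018} or by the MHI sampler \citep{Brown2026}, when the log weight concentrates.
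Those results do not control the supremum, and they apply equally to chains that are not geometrically ergodic.

We answer the question for linear models with log-concave errors.
On the logarithmic scale, the arithmetic and the geometric mean of $1/\e$ both lie between $3/4$ and $1.5422\ldots$ times the mutual information, and neither constant can be improved.
For the quantile regression sampler of \citep{Brown2024}, this gives upper and lower bounds for every design.
In particular, the rate stays away from one exactly when the total prior variance of the linear predictors stays bounded.
We are not aware of an earlier two-sided, dimension-free description of this rate.

The starting point is that the normalizing constant cancels when $1/\e$ is averaged over the data.
The integral that remains is a penalized Shtarkov integral from universal coding \citep{Grunwald2007, Shtarkov1987}.
It is a functional version of the Wills functional of a convex body, whose connection to coding for Gaussian noise was developed by Mourtada \citep{Mourtada2023}.
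We compare it with the entropy produced by the heat flow.
The lower bound adapts the Hamilton-Jacobi method for transport inequalities \citep{Bobkov2001, Otto2000}.
The upper bound applies the first variation of the Pr\'ekopa-Leindler inequality \citep{Colesanti2013, Cordero2015} at an intermediate time of the flow.
The optimal constant comes from bounding the Fisher information at all earlier and all later times by the Hessian at that one time.

Section~\ref{section:prelim} describes the centered sampler.
Section~\ref{section:main} states the main bounds, proves that they are sharp, and applies them to quantile regression.
Section~\ref{section:glm} treats general log-concave likelihoods, and Section~\ref{section:final} closes with some remarks.
The appendices contain the proof of the main theorem.

\section{Centered MHI samplers and information}
\label{section:prelim}

Let $\beta \sim \text{N}_d(0, C)$ with $C$ positive-definite, and let the data $Y$ have likelihood $p(y | \beta)$.
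Throughout, $\beta \mapsto -\log p(y | \beta)$ is real-valued and convex.
Write $m(y)$ for the marginal density of $Y$, and $\Pi(\cdot | y)$ for the posterior, with density $\pi(\cdot | y)$ and unique mode $\beta^*$.
Unless stated otherwise, $\P$ and $\E$ refer to the joint law of the parameters and the data.

An MHI sampler with proposal density $q$ moves from $\beta$ to $\beta' \sim q$ with probability $\min\{1, w(\beta')/w(\beta)\}$, where $w = \pi(\cdot | y)/q$, and otherwise stays at $\beta$.
The centered sampler uses the proposal $\text{N}_d(\beta^*, C)$, for which $w$ is largest at $\beta^*$.
By \citep[Proposition 3]{Brown2024}, its kernel $P$ satisfies
\begin{align}
\W_\rho\left( P^t(\beta^*, \cdot), \Pi(\cdot | y) \right) = (1 - \e)^t \int \rho(\beta, \beta^*) \, d\Pi(\beta | y), \qquad \e = 1/w(\beta^*), \label{eq:exact}
\end{align}
in the $L_1$-Wasserstein distance of any lower semicontinuous metric $\rho$.
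For $\rho(\beta, \beta') = \min\{\norm{\beta - \beta'}, 1\}$, every starting point has the rate $1 - \e$ \citep[Theorem 3]{Brown2024}.
We work with the relaxation time
\begin{align}
\tau(y) = \frac{1}{\e} = \frac{\max_\beta \left\{ p(y | \beta) \exp\left( -\beta^T C^{-1} \beta / 2 \right) \right\}}{m(y)} \ge 1 \label{eq:tau}
\end{align}
and abbreviate $\tau = \tau(Y)$.

For Lipschitz losses such as the quantile loss, a lower bound on $\tau$ applies to every Gaussian proposal, however it is tuned to the data.

\begin{proposition}
If $-\log p(y | \beta) = o(\norm{\beta}^2)$ as $\norm{\beta} \to \infty$, then every Gaussian density $q$ satisfies $\inf_\beta q(\beta)/\pi(\beta | y) \le 1/\tau(y)$.
\end{proposition}

\begin{proof}
Let $q$ have covariance $\Gamma$, and suppose the infimum is positive.
Along $\beta = s v$, the logarithm of the ratio is $s^2 v^T (C^{-1} - \Gamma^{-1}) v / 2 + o(s^2)$, so $\Gamma \succeq C$.
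Hence $q(\beta^*)$ is at most the value of the $\text{N}_d(\beta^*, C)$ density at $\beta^*$.
\end{proof}

Let $h$ denote differential entropy and $\KL$ relative entropy.
The mutual information, or expected information gain, is
\[
\I = \E \KL\left( \Pi(\cdot | Y) \,\|\, \text{N}_d(0, C) \right) = h(\beta) - \E\, h(\Pi(\cdot | Y)).
\]

\section{Sharp bounds for linear models}
\label{section:main}

Fix $X \in \R^{n \times d}$ and suppose
\begin{align}
Y = X \beta + \xi, \label{eq:model}
\end{align}
where $\xi$ is independent of $\beta$ and has density $e^{-\ell}$ for a convex function $\ell : \R^n \to \R$.
The coordinates of $\xi$ may be dependent.
Here $\I = h(Y) - h(\xi)$ is finite.
When it exists, $F = \E[\nabla \ell(\xi) \nabla \ell(\xi)^T]$ denotes the Fisher information matrix of the errors.
Let $c^* = 1.5422\ldots$ be the unique solution in $(1, \infty)$ of
\begin{align}
c \log c - (c - 1) \log(c - 1) = 1. \label{eq:cstar}
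\end{align}

\begin{theorem}
\label{thm:main}
In the model \eqref{eq:model},
\begin{align}
\tfrac{3}{4}\, \I \le \E \log \tau \le \log \E \tau \le c^* \I. \label{eq:main}
\end{align}
Moreover, $\E \log \tau$ and $\log \E \tau$ are both within $d/2$ of $\I$, and if $F$ exists, then
\begin{align}
\log \E \tau \le \tfrac{1}{2} \tr\left( C X^T F X \right). \label{eq:trace}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{appendix:main}.
\end{proof}

For Gaussian errors, $\tau = e^{\I}$ for every data set, so the theorem measures how much of this identity survives under log-concavity alone.
To make \eqref{eq:main} explicit, one can use the classical bounds
\begin{align}
\tfrac{1}{2} \log \det\left( I_d + C X^T \Cov(\xi)^{-1} X \right) \le \I \le \tfrac{1}{2} \log \det\left( I_d + C X^T F X \right), \label{eq:logdet}
\end{align}
which are recalled in Lemma~\ref{lemma:information}.

The proofs work with the minimum of the penalized loss,
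\[
g(y) = \min_\beta \left\{ \ell(y - X \beta) + \beta^T C^{-1} \beta / 2 \right\}.
\]
By \eqref{eq:tau}, $\tau(y) = e^{-g(y)}/m(y)$, and therefore
\begin{align}
\E \tau = \int e^{-g(y)} \, dy, \qquad \E \log \tau = \I - \left[ \E g(Y) - h(\xi) \right]. \label{eq:identities}
\end{align}

\begin{proposition}
\label{prop:sharp}
In \eqref{eq:main}, the constant $3/4$ cannot be increased and the constant $c^*$ cannot be decreased.
\end{proposition}

\begin{proof}
Take $d = n$, $X = I_n$, $C = u I_n$, and $\ell(x) = \ell(0) + (n/k) (\norm{x}/\sqrt{n})^k$, where $u > 0$ and $k \ge 1$.
Let $R = \norm{\xi}/\sqrt{n}$.
Then $n R^k / k$ has a $\text{Gamma}(n/k, 1)$ distribution, so $h(\xi) = \ell(0) + n/k$ and every moment of $R$ tends to $1$ as $n \to \infty$.
By rotation invariance, $F = \E[R^{2k - 2}] I_n$.

First let $k = 1$.
Then \eqref{eq:logdet} gives $\I \le (n/2) \log(1 + u)$.
Since $\E R^2 = 1 + 1/n$, comparison with a Gaussian gives $\ell(0) + n = h(\xi) \le (n/2) \log(2 \pi e) + 1/2$.
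Using $g(y) \le \ell(0) + \norm{y}^2/(2u)$ in \eqref{eq:identities},
\[
\log \E \tau \ge \frac{n}{2} \log(2 \pi u) - \ell(0) \ge \frac{n}{2} (1 + \log u) - \frac{1}{2}.
\]
For $u = 1/(c^* - 1)$, equation \eqref{eq:cstar} reads $1 + \log u = c^* \log(1 + u)$.
Thus $\liminf_n (\log \E \tau)/\I \ge c^*$.

For general $k$ and $u$, we have $g(y) = \ell(0) + n \gamma_k(\norm{y}/\sqrt{n})$, where
\[
\gamma_k(x) = \min_{z \ge 0} \left\{ z^k / k + (x - z)^2/(2u) \right\}
\]
is continuous and nonnegative.
Since $\norm{Y}/\sqrt{n} \to \sqrt{1 + u}$ in probability, \eqref{eq:identities} and Fatou's lemma give
\[
\liminf_{n \to \infty} \frac{\I - \E \log \tau}{n} \ge \gamma_k(\sqrt{1 + u}) - \frac{1}{k}.
\]
As $k \to \infty$, the right side tends to $(\sqrt{1 + u} - 1)^2/(2u)$.
For each $k$, \eqref{eq:logdet} gives $\limsup_n \I/n \le u/2$.
Hence the supremum of $1 - (\E \log \tau)/\I$ over these models is at least $(\sqrt{1 + u} - 1)^2/u^2$, which tends to $1/4$ as $u \downarrow 0$.
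\end{proof}

Because Theorem~\ref{thm:main} controls both means, it yields statements in probability.
It also covers data generated from a fixed parameter.

\begin{corollary}
\label{cor:probability}
The following hold in the model \eqref{eq:model}.
\begin{enumerate}
\item For $\delta \in (0, 1)$, we have $\P( \tau \le e^{c^* \I}/\delta ) \ge 1 - \delta$.
\item If $\I \ge 10$, then $\P( \tau \ge e^{\I/2} ) \ge 1/5$.
\item For every $\beta_0 \in \R^d$, we have $\E \log \tau(X \beta_0 + \xi) \le (c^* + 2) \I + \beta_0^T C^{-1} \beta_0$.
\end{enumerate}
In particular, along any sequence of such models, $\tau$ is bounded in probability if and only if $\I$ is bounded.
\end{corollary}

\begin{proof}
Part 1 is Markov's inequality.
For part 2, the inequality $x_+ \le e^{x - 1}$ gives $\E (\log \tau - c^* \I)_+ \le 1/e$.
Hence
\[
\tfrac{3}{4}\, \I \le \E \log \tau \le \tfrac{1}{2}\, \I + \left( c^* - \tfrac{1}{2} \right) \I \, \P( \tau \ge e^{\I/2} ) + 1/e,
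\]
and $(1/4 - 1/(10e))/(c^* - 1/2) > 1/5$.

For part 3, let $U = -\log m$, which is convex by Pr\'ekopa's theorem \citep{Prekopa1973}.
The relative entropy of the law of $X \beta_0 + \xi$ with respect to $m$ is $D(\beta_0) = \E U(X \beta_0 + \xi) - h(\xi) \ge 0$.
The variational formula for relative entropy gives
\[
\E \log \tau(X \beta_0 + \xi) \le D(\beta_0) + \log \E \tau.
\]
By Jensen's inequality, $D(0) \le \I$.
A shift of the integration variable shows that
\[
m(y \pm X \beta_0) = m(y) \, e^{-\beta_0^T C^{-1} \beta_0 / 2} \int e^{\mp \beta_0^T C^{-1} \beta} \, d\Pi(\beta | y).
\]
The product of the two integrals is at least $1$ by the Cauchy-Schwarz inequality.
Therefore $D(\beta_0) \le D(\beta_0) + D(-\beta_0) \le 2 D(0) + \beta_0^T C^{-1} \beta_0$.
\end{proof}

\subsection{Application: Bayesian quantile regression}

We use the model and the sampler of \citep[Section 3.1]{Brown2024}, which include an unknown scale.
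For $r \in (0, 1)$, let $\ell_r(x) = \max\{r x, (r - 1) x\}$, and let $\xi_1, \ldots, \xi_n$ be independent with density $r(1 - r) e^{-\ell_r}$.
These errors have Fisher information $r(1 - r)$ and variance $w_r = r^{-2} + (1 - r)^{-2}$.
Write $\sigma \sim \text{IG}(v, s)$ when $1/\sigma$ is gamma distributed with shape $v$ and rate $s$.
The model is
\[
\sigma \sim \text{IG}(v_0, s_0), \qquad \beta | \sigma \sim \text{N}_d(0, \sigma C), \qquad Y = X \beta + \sigma \xi.
\]
With $X_i^T$ the rows of $X$, let $\beta^*$ attain the minimum
\[
G = \min_\beta \Big\{ \sum_{i = 1}^n \ell_r(Y_i - X_i^T \beta) + \beta^T C^{-1} \beta / 2 \Big\}.
\]
The proposal $q$ draws $\sigma \sim \text{IG}(n + v_0, s_0 + G)$ and then $\beta \sim \text{N}_d(\beta^*, \sigma C)$.
By \citep[Theorem 2]{Brown2024} and its proof, the ratio $\e_{\beta^*} = q(\beta^*, \sigma)/\pi(\beta^*, \sigma | Y)$ does not depend on $\sigma$, and the analogue of \eqref{eq:exact} holds from $(\beta^*, \sigma)$ with rate $1 - \e_{\beta^*}$.
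Define $T = \tr(X C X^T)$.

\begin{theorem}
\label{thm:quantile}
The following hold for every $n$, $d$, $X$, and $C$.
\begin{enumerate}
\item With $\sigma \sim \textup{IG}(v_0, s_0)$,
\begin{align*}
\E \log(1/\e_{\beta^*}) &\ge \frac{3}{8} \, \E \log \det\left( I_d + \frac{C X^T X}{w_r \sigma} \right),
\\
\E (1/\e_{\beta^*}) &\le \E \left[ \det\left( I_d + \frac{r(1 - r) C X^T X}{\sigma} \right)^{c^*/2} \right].
\end{align*}
\item For $\delta \in (0, 1)$, with probability at least $1 - \delta$,
\[
\e_{\beta^*} \ge \delta \left( 1 + \frac{r(1 - r) T}{2 (s_0 + G)} \right)^{-(n + v_0)}.
\]
\end{enumerate}
If $r$, $v_0$, and $s_0$ are fixed, then along any sequence of $(n, d, X, C)$, the relaxation time $1/\e_{\beta^*}$ is bounded in probability if and only if $T$ is bounded.
\end{theorem}

\begin{proof}
Given $\sigma$, the model has the form \eqref{eq:model} and the posterior mode is $\beta^*$.
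Let $\tau_\sigma$ and $\I_\sigma$ be the corresponding relaxation time and mutual information.
Factoring the proposal and the posterior into marginal and conditional densities gives
\begin{align}
\pi(\sigma | Y) \, \tau_\sigma = q(\sigma)/\e_{\beta^*}. \label{eq:factor}
\end{align}
Integrating over $\sigma$ shows that $1/\e_{\beta^*} = \E[\tau_\sigma | Y]$.
Thus $\E(1/\e_{\beta^*}) = \E \tau_\sigma$ and, by Jensen's inequality, $\E \log(1/\e_{\beta^*}) \ge \E \log \tau_\sigma$.
Part 1 follows from \eqref{eq:main} and \eqref{eq:logdet}, applied conditionally on $\sigma$.

Let $\kappa = r(1 - r) T/2$.
By \eqref{eq:trace}, $\E[\tau_\sigma | \sigma] \le e^{\kappa/\sigma}$.
Multiplying \eqref{eq:factor} by $e^{-\kappa/\sigma}$ and integrating,
\[
\E\left[ \frac{1}{\e_{\beta^*}} \left( 1 + \frac{\kappa}{s_0 + G} \right)^{-(n + v_0)} \right] = \E\left[ e^{-\kappa/\sigma} \tau_\sigma \right] \le 1.
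\]
Part 2 follows from Markov's inequality.

Now suppose $T \le T_0$.
By part 2, it is enough to show that $n/G$ is bounded in probability.
Let $L = n^{-1} \sum_i \ell_r(Y_i)$.
Since $\ell_r$ is $1$-Lipschitz and $\norm{X \beta^*}^2 \le T {\beta^*}^T C^{-1} \beta^* \le 2 T G$,
\[
L \le G/n + \sqrt{2 T_0 G/n}.
\]
Given $(\beta, \sigma)$, each $Y_i$ has density at most $r(1 - r)/\sigma$, so $\P(\ell_r(Y_i) \le \delta \sigma) \le \delta$.
If $L \le \delta \sigma/2$, at least half of these $n$ events occur.
Hence $\P(L \le \delta \sigma/2) \le 2 \delta$.
The law of $\sigma$ is fixed, so $1/L$ is bounded in probability, and then so is $n/G$.

Conversely, suppose $T \to \infty$ along a subsequence.
By \eqref{eq:logdet}, $\I_\sigma \ge \frac{1}{2} \log(1 + T/(w_r \sigma)) \to \infty$ for every $\sigma$.
Corollary~\ref{cor:probability} and Fatou's lemma give $\liminf \P(\tau_\sigma > 10 x) \ge 1/5$ for every $x$.
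Since $\E[\e_{\beta^*} \tau_\sigma] = 1$, we also have $\P(\tau_\sigma > 10/\e_{\beta^*}) \le 1/10$.
Therefore $\liminf \P(1/\e_{\beta^*} > x) \ge 1/10$ for every $x$.
\end{proof}

The bound in part 2 uses only $T$ and the value of the optimization problem that was solved to build the proposal.
For binary responses, \citep[Theorem 4]{Brown2024} considers Gaussian features with covariance proportional to $n^{-1} I_d$, bounded $\tr(C)$, and $d/n \to \gamma$.
Under that scaling $T$ has bounded mean, and the preceding proof is uniform over designs with $T \le T_0$.
So the quantile regression sampler has a relaxation time that is bounded in probability, with no condition on $d/n$.

\section{General log-concave likelihoods}
\label{section:glm}

Without additive errors, an upper bound on the geometric mean still holds.

\begin{proposition}
\label{prop:general}
For every model of Section~\ref{section:prelim}, $\E \log \tau \le 2 \I$.
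\end{proposition}

\begin{proof}
Fix $y$ and let $\phi$ be the standard Gaussian density on $\R^d$.
The posterior law $\mu$ of $z = C^{-1/2}(\beta - \beta^*)$ has density $\tau(y) e^{-V} \phi$, where $V$ is convex and $V(0) = 0$.
Put $\bar V = \int V d\mu$.
Since $z^T \nabla V(z) \ge V(z)$, integration by parts gives $\int \norm{z}^2 d\mu \le d - \bar V$.
Also $\log \tau(y) - \bar V = \KL(\mu \| \phi) \ge 0$.
Therefore
\[
h(\phi) - h(\mu) = \log \tau(y) - \bar V + \frac{1}{2} \left( d - \int \norm{z}^2 d\mu \right) \ge \log \tau(y) - \frac{\bar V}{2} \ge \frac{\log \tau(y)}{2}.
\]
The left side averages to $\I$.
\end{proof}

For Poisson regression with means $\exp(X_i^T \beta)$, Proposition~\ref{prop:general} and Lemma~\ref{lemma:information} give
\[
\E \log \tau \le \log \det\Big( I_d + C \sum_{i = 1}^n e^{X_i^T C X_i / 2} X_i X_i^T \Big).
\]

No matching lower bound is possible at this level of generality.
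Take $\beta \sim \text{N}(0, 1)$ and one binary response with $\P(Y = 1 | \beta) = \Phi(j (\beta - x))$, where $\Phi$ is the standard Gaussian distribution function and $x > 0$.
Put $\delta = 1 - \Phi(x)$.
As $j \to \infty$, we have $\tau(1) \to e^{-x^2/2}/\delta$ and $\tau(0) \to 1/(1 - \delta)$, while $\I$ tends to the entropy of a Bernoulli$(\delta)$ variable.
The limit of $(\E \log \tau)/\I$ is therefore of order $x^{-2} \log x$ for large $x$.

\section{Final remarks}
\label{section:final}

In linear models with log-concave errors, the expected information gain determines the logarithm of the mean relaxation time of the centered sampler, within optimal constant factors.
The sampler remains fast in any dimension when the information is bounded, and its mean cost grows exponentially with the information.

Theorem~\ref{thm:main} also applies outside regression.
The proximal sampler \citep{Lee2021} for a target $e^{-\ell}$ adds $\text{N}_n(0, \eta I_n)$ noise to its state $\xi$ and then draws from the conditional law of $\xi$.
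If that draw is made by rejection sampling from the centered Gaussian, its expected number of trials at stationarity is $\E \tau$ with $X = I_n$ and $C = \eta I_n$.
This cost lies between $e^{3\I/4}$ and $e^{c^* \I}$, where $\I$ is the entropy added by the noise.

Two questions remain.
The examples in Proposition~\ref{prop:sharp} have dependent errors, and we do not know the best constants for independent errors.
We also do not know whether the probability $1/5$ in Corollary~\ref{cor:probability} can be replaced by one that tends to $1$ as $\I \to \infty$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{appendix:main}

Lemmas~\ref{lemma:lower}--\ref{lemma:upper} treat the case $X C X^T = I_n$, where
\[
g(y) = \min_x \left\{ \ell(x) + \norm{y - x}^2/2 \right\}.
\]
The general case is reduced to this one at the end.

We begin with some standard facts.
The density $e^{-\ell}$ is locally Lipschitz, decays exponentially, and is unimodal on every line.
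Consequently $(1 + \norm{\xi}) \norm{\nabla \ell(\xi)}$ is integrable, and integration by parts gives $\E[\xi^T \nabla \ell(\xi)] = n$.
In terms of the convex conjugate $\ell^*(v) = \sup_x \{ v^T x - \ell(x) \}$, this says
\begin{align}
\E\, \ell^*(\nabla \ell(\xi)) = n - h(\xi). \label{eq:conjugate}
\end{align}

Let $B$ be a standard Brownian motion in $\R^n$, independent of $\xi$, and let $Y_s = \xi + B_s$ have density $e^{-U_s}$.
For $s > 0$, the function $U_s$ is smooth, and it is convex by Pr\'ekopa's theorem.
Differentiating the convolution gives, for $0 \le b < s$,
\begin{align}
\nabla U_s(Y_s) &= \E[B_s | Y_s]/s = \E[\nabla \ell(\xi) | Y_s], \label{eq:score}
\\
\nabla^2 U_s(Y_s) &= \frac{I_n}{s - b} - \frac{\Cov(Y_b | Y_s)}{(s - b)^2}. \label{eq:hessian}
\end{align}
Taking $b = 0$ shows that $0 \preceq \nabla^2 U_s \prec I_n/s$.
Define
\[
J(s) = \E \norm{\nabla U_s(Y_s)}^2 = \E \tr \nabla^2 U_s(Y_s), \qquad \I(s) = h(Y_s) - h(\xi),
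\]
so that $\I = \I(1)$.
De Bruijn's identity \citep{Barron1986, Stam1959} states that
\begin{align}
\I(s) = \frac{1}{2} \int_0^s J(u) \, du. \label{eq:debruijn}
\end{align}

\begin{lemma}
\label{lemma:lower}
We have $\E g(Y_1) - h(\xi) \le \I(1)/4$.
\end{lemma}

\begin{proof}
Let $g_s(y) = \min_x \{ \ell(x) + \norm{y - x}^2/(2s) \}$.
The minimizer $x_s(y)$ is unique and continuous in $(s, y)$.
So $g_s(y)$ is continuously differentiable for $s > 0$, with
\[
\nabla g_s(y) = (y - x_s(y))/s, \qquad \partial_s g_s = -\norm{\nabla g_s}^2/2.
\]
If $x_0$ minimizes $\ell$, then $\norm{\nabla g_s(y)} \le \norm{y - x_0}/s$.
We may therefore write $Y_s$ in distribution as $\xi + \sqrt{s} Z$, with $Z$ standard Gaussian, and differentiate under the expectation.
By \eqref{eq:score},
\[
\frac{d}{ds} \E g_s(Y_s) = \E\left[ -\tfrac{1}{2} \norm{\nabla g_s(Y_s)}^2 + \tfrac{1}{2} \nabla g_s(Y_s)^T \nabla U_s(Y_s) \right] \le \frac{J(s)}{8}.
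\]
Also $g_s(\xi + \sqrt{s} Z) \le \min\{ \ell(\xi + \sqrt{s} Z), \ell(\xi) + \norm{Z}^2/2 \}$.
Dominated convergence then gives $\limsup_{s \downarrow 0} \E g_s(Y_s) \le \E \ell(\xi) = h(\xi)$.
Integrate over $(0, 1]$ and use \eqref{eq:debruijn}.
\end{proof}

The upper bound takes three steps.
Inequality \eqref{eq:variation} in the first step is a known consequence of the Pr\'ekopa-Leindler inequality \citep{Colesanti2013, Cordero2015}, and we include its short proof.

\begin{lemma}
\label{lemma:tangent}
For every $b > 0$, we have $\log \int e^{-g} \le \I(b) + J(b)/2$.
\end{lemma}

\begin{proof}
Write $U = U_b$.
We first show that
\begin{align}
\log \int e^{-g} \le \E\left[ g^*(\nabla U(Y_b)) - U^*(\nabla U(Y_b)) \right]. \label{eq:variation}
\end{align}
Fix $R > 0$, let $g_R^*(v) = \max_{\norm{y} \le R} \{ v^T y - g(y) \} \le g^*(v)$, and put $\psi = (g_R^* - U^*) \circ \nabla U$.
Let $\lambda \in (0, 1)$ and $z = (1 - \lambda) x + \lambda y$ with $\norm{y} \le R$.
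With $v = \nabla U(z)$,
\[
(1 - \lambda) U(x) + \lambda g(y) \ge v^T z - (1 - \lambda) U^*(v) - \lambda g_R^*(v) = U(z) - \lambda \psi(z).
\]
The Pr\'ekopa-Leindler inequality now gives $( \int_{\norm{y} \le R} e^{-g} )^\lambda \le \E e^{\lambda \psi(Y_b)}$.
Hence
\[
\log \int_{\norm{y} \le R} e^{-g} \le \E\left[ \frac{e^{\lambda \psi(Y_b)} - 1}{\lambda} \right].
\]
We have $\psi \le R \norm{\nabla U} - \min \ell + U(0)$, the gradient $\nabla U$ is Lipschitz, and $Y_b$ has exponential tails.
So the right side is finite for small $\lambda$, and it decreases to $\E \psi(Y_b)$ as $\lambda \downarrow 0$.
Letting $R \to \infty$ proves \eqref{eq:variation}.

The conjugate of $g$ is $g^*(v) = \ell^*(v) + \norm{v}^2/2$.
By \eqref{eq:score}, Jensen's inequality, and \eqref{eq:conjugate},
\[
\E g^*(\nabla U(Y_b)) \le \E\, \ell^*(\nabla \ell(\xi)) + J(b)/2 = n - h(\xi) + J(b)/2.
\]
Applying \eqref{eq:conjugate} to $Y_b$ gives $\E U^*(\nabla U(Y_b)) = n - h(Y_b)$.
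Substitute both into \eqref{eq:variation}.
\end{proof}

The next inequality is an equality for Gaussian errors.
We will use it on both sides of the time $b$.

\begin{lemma}
\label{lemma:extrapolation}
Let $b > 0$ and $H = \nabla^2 U_b(Y_b)$.
For every $s > 0$,
\[
J(s) \ge \E \tr\left[ H \left( I_n + (s - b) H \right)^{-1} \right].
\]
\end{lemma}

\begin{proof}
There is equality at $s = b$.
Suppose $u = s - b > 0$.
Given $Y_s = y$, the density of $Y_b$ is proportional to $\exp(-U_b(x) - \norm{y - x}^2/(2u))$.
The Brascamp-Lieb inequality \citep[Theorem 4.1]{Brascamp1976} bounds the covariance of such a density by the mean of the inverse Hessian of its negative logarithm, so
\[
\Cov(Y_b | Y_s) \preceq \E\left[ (H + I_n/u)^{-1} \,\big|\, Y_s \right].
\]
By \eqref{eq:hessian},
\[
J(s) \ge u^{-1} \E \tr\left[ I_n - (I_n + u H)^{-1} \right] = \E \tr\left[ H (I_n + u H)^{-1} \right].
\]

For $s < b$, we use the incremental channel of \citep{Guo2005}.
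Put $\nu = 1/s - 1/b$ and
\[
W = \frac{1}{\nu} \left( \frac{Y_s}{s} - \frac{Y_b}{b} \right) = \xi + \frac{1}{\nu} \left( \frac{B_s}{s} - \frac{B_b}{b} \right).
\]
The last term is $\text{N}_n(0, I_n/\nu)$ and is independent of $(\xi, Y_b)$.
By \eqref{eq:hessian}, $\Gamma = \Cov(\xi | Y_b) = b (I_n - b H)$.
Conditionally on $Y_b$, the best affine predictor of $\xi$ from $W$ has error covariance $(\Gamma^{-1} + \nu I_n)^{-1}$.
This predictor is a function of $(Y_s, Y_b)$, and $\E[\xi | Y_s, Y_b] = \E[\xi | Y_s]$.
Therefore
\[
\E \tr \Cov(\xi | Y_s) \le \E \tr (\Gamma^{-1} + \nu I_n)^{-1} = s \, \E \tr\left[ (I_n - b H) \left( I_n + (s - b) H \right)^{-1} \right].
\]
The claim follows since $J(s) = n/s - s^{-2} \E \tr \Cov(\xi | Y_s)$.
\end{proof}

\begin{lemma}
\label{lemma:upper}
We have $\log \int e^{-g} \le c^* \I(1)$.
\end{lemma}

\begin{proof}
Let $a = c^* - 1$ and $b = 1 - a$, and let $x_1, \ldots, x_n \in [0, 1/b)$ be the eigenvalues of $H = \nabla^2 U_b(Y_b)$.
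By \eqref{eq:debruijn}, Lemma~\ref{lemma:extrapolation}, and then Lemma~\ref{lemma:scalar},
\begin{align*}
c^* \I(1) - \I(b)
&= \frac{a}{2} \int_0^b J(s) \, ds + \frac{1 + a}{2} \int_b^1 J(s) \, ds
\\
&\ge \frac{1}{2} \, \E \sum_{i = 1}^n \left[ -a \log(1 - b x_i) + (1 + a) \log(1 + a x_i) \right]
\\
&\ge \frac{1}{2} \, \E \tr H = \frac{J(b)}{2}.
\end{align*}
Now apply Lemma~\ref{lemma:tangent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Y = A Z + \xi$, where $A = X C^{1/2}$ and $Z \sim \text{N}_d(0, I_d)$.
For $\delta > 0$ and an independent $Z' \sim \text{N}_n(0, I_n)$, define
\[
Y^\delta = Y + \sqrt{\delta} Z', \qquad K = A A^T + \delta I_n, \qquad \I^\delta = h(Y^\delta) - h(\xi),
\]
and
\[
g^\delta(y) = \min_x \left\{ \ell(x) + \tfrac{1}{2} (y - x)^T K^{-1} (y - x) \right\} = \min_x \left\{ g(x) + \frac{\norm{y - x}^2}{2 \delta} \right\}.
\]
The functions $g^\delta$ are convex, are bounded below by $\min \ell$, and increase to $g$ as $\delta \downarrow 0$.
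Applying \eqref{eq:debruijn} with $Y$ in place of $\xi$ shows that $\I^\delta \to \I$.

The change of variables $y \mapsto K^{-1/2} y$ makes the Gaussian part of $Y^\delta$ standard.
It leaves $\I^\delta$, $\int e^{-g^\delta}$, and $\E g^\delta(Y^\delta) - h(\xi)$ unchanged.
So Lemmas~\ref{lemma:upper} and~\ref{lemma:lower}, together with Jensen's inequality, give
\begin{gather*}
\log \int e^{-g} \le \log \int e^{-g^\delta} \le c^* \I^\delta,
\\
\E g^\delta(Y) - h(\xi) \le \E g^\delta(Y^\delta) - h(\xi) \le \I^\delta/4.
\end{gather*}
Letting $\delta \downarrow 0$ and using \eqref{eq:identities} proves the outer inequalities in \eqref{eq:main}.
The middle one is Jensen's inequality.

In the new variables, \eqref{eq:score} gives $J(b) \le \tr(K F)$.
Letting $b \downarrow 0$ in Lemma~\ref{lemma:tangent}, and then $\delta \downarrow 0$, proves \eqref{eq:trace}.

Finally, $g(Y) \le \ell(\xi) + \norm{Z}^2/2$ gives $\E \log \tau \ge \I - d/2$.
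The matrix $K^{-1/2} (A, \sqrt{\delta} I_n)$ has orthonormal rows, so \eqref{eq:score} also gives
\[
J(1) \le \E \norm{\E[Z | Y^\delta]}^2 + \E \norm{\E[Z' | Y^\delta]}^2 \le d + 2 (\I^\delta - \I).
\]
Here we used that a law with mean $v$ has relative entropy at least $\norm{v}^2/2$ with respect to the standard Gaussian, and that the mutual information between $Z'$ and $Y^\delta$ is $\I^\delta - \I$.
Lemma~\ref{lemma:tangent} with $b = 1$ and $\delta \downarrow 0$ then gives $\log \E \tau \le \I + d/2$.
\end{proof}

\section{Technical lemmas}

\begin{lemma}
\label{lemma:scalar}
Let $a = c^* - 1$ and $b = 1 - a$.
For $0 \le x < 1/b$,
\[
\Psi(x) := -a \log(1 - b x) + (1 + a) \log(1 + a x) - x \ge 0.
\]
\end{lemma}

\begin{proof}
We have $\Psi(0) = 0$, and $\Psi(1) = 0$ by \eqref{eq:cstar}.
Differentiating,
\[
\Psi'(x) = \frac{(1 - x)(2a - 1 - a b x)}{(1 - b x)(1 + a x)}.
\]
The left side of \eqref{eq:cstar} is increasing, is below $0.96$ at $c = 3/2$, and is above $1.05$ at $c = 8/5$.
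Hence $1/2 < a < 3/5$, and $x_0 = (2a - 1)/(a b)$ lies in $(0, 1)$.
So $\Psi$ increases on $[0, x_0]$, decreases to $0$ on $[x_0, 1]$, and increases on $[1, 1/b)$.
\end{proof}

The last lemma is classical.
Its upper bound is Efroimovich's inequality \citep{Efroimovich1979} for a Gaussian prior.

\begin{lemma}
\label{lemma:information}
In the setting of Section~\ref{section:prelim}, suppose $S = \nabla_\beta \log p(Y | \beta)$ is square integrable and $\E[S | \beta] = 0$.
Then $\I \le \frac{1}{2} \log \det( I_d + C \, \E[S S^T] )$.
In the model \eqref{eq:model}, the lower bound in \eqref{eq:logdet} holds, and so does the upper bound when $F$ exists.
\end{lemma}

\begin{proof}
Stam's inequality \citep{Stam1959} states that a density with Fisher information matrix $M$ has entropy at least $\frac{1}{2} \log \det(2 \pi e M^{-1})$.
The posterior has score $S - C^{-1} \beta$, so its Fisher information matrix has mean $\E[S S^T] + C^{-1}$.
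Concavity of $\log \det$ gives the first claim.
In the model \eqref{eq:model}, $S = X^T \nabla \ell(\xi)$, which gives the upper bound in \eqref{eq:logdet}.

The best affine predictor of $\beta$ from $Y$ has error covariance $\Gamma = (C^{-1} + X^T \Cov(\xi)^{-1} X)^{-1}$.
Conditioning reduces entropy, and Gaussians maximize entropy for a given covariance.
Hence $\E\, h(\Pi(\cdot | Y)) \le \frac{1}{2} \log \det(2 \pi e \Gamma)$, which is the lower bound.
\end{proof}

\end{document}
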